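\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mult}{mult}

\begin{document}
\title{Time-Invariant Amplify-and-Forward Capacity of Two-Hop MIMO Relay Networks to Within a Fixed Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multi-antenna source and destination, a direct link, and any number of single-antenna relays that do not hear each other. We give an explicit max-min formula for the best rate of time-invariant amplify-and-forward relaying. Its error depends only on the numbers of antennas, for all flat or frequency-selective channel gains. For flat networks, we show that time-varying linear relays gain at most a factor $O(\log k)$, apart from an additive term independent of the gains, where $k\geq2$ is the smaller of the two terminal antenna numbers. This order is attained. Finally, for a family of flat networks we show that the high-SNR slope of time-varying linear relaying is given by a Seshadri constant, so that Nagata's conjecture on plane curves is equivalent to a formula for this slope.
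\end{abstract}

\section{Introduction}
The capacity of a Gaussian relay network is better understood than the rate of its simplest relaying scheme. In \cite{ADT}, relays that quantize and re-encode are shown to achieve the cut-set bound to within a gap independent of the channel gains, and this approximation can be computed in polynomial time \cite{PE}. In \cite{CCL}, Chang, Chung and Lee show that the three-node channel needs much less. An amplify-and-forward (AF) relay, switched off when its incoming link is weaker than the direct link, comes within two bits of capacity. With two relays, however, AF can be arbitrarily far from capacity \cite{ADT}. The cut-set bound then no longer tells us what such relays can do.

For single-antenna terminals and parallel relays, the best AF gains are found in \cite{JJ}. In \cite{NOF}, the AF rate of such a network is shown to be within $O(\log N)$ bits of the rate of the best of its $N$ relays, and in \cite{ND} bursty AF is shown to be nearly optimal when the network is symmetric. For multi-antenna terminals, the known results include the optimal design of one multi-antenna relay without a direct link \cite{TH}, scaling laws for many relays \cite{BNOP}, and the multiplexing gain \cite{OK}. General AF networks lead to nonconvex programs \cite{AJC}. So do time-varying linear relays \cite{EMZ} and causal relay filters on channels with intersymbol interference (ISI) \cite{KSL}. We know of no earlier approximation of the best AF rate that is uniform in the gains when there are several relays and several data streams.

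In this paper, we give such an approximation for two-hop networks of single-antenna relays with time-invariant filters. A direct link and ISI are allowed. Without a direct link, the formula is a cut-set expression in which the conditioning has moved from the second hop to the first, maximized over the set of active relays. The relay selection results of \cite{CCL} and \cite{NOF} are, up to constants, its simplest cases. We also show that the selection step is NP-hard in general.

We then ask whether time variation helps on a flat network that does not itself vary in time. We find the largest possible multiplicative gain up to a constant factor. We do not obtain a fixed-gap formula for time-varying relays. We show instead that any such formula must encode the multipoint Seshadri constants of the projective plane, which are the subject of Nagata's conjecture \cite{Nagata}.

Section \ref{Sec:Model} describes the network. Section \ref{Sec:TI} proves the formula for time-invariant relays. Section \ref{Sec:TV} bounds the gain from time variation, and Section \ref{Sec:Curves} relates it to plane curves.

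\section{Two-Hop Gaussian Relay Network}\label{Sec:Model}
The source has $n_s$ antennas and the destination has $n_d$. There are $N\geq1$ full-duplex single-antenna relays, which hear only the source. The relays and the destination receive
\begin{equation}
Y_R=HX+Z_R,\qquad Y=JX+GX_R+Z,
\end{equation}
where $H$, $G$ and $J$ are known complex matrices and all noises are i.i.d.\ $\mathcal{CN}(0,1)$. Every transmit antenna has average power at most one. We put
\[
k\triangleq\min\{n_s,n_d\},\qquad n\triangleq n_s+N.
\]
Relay $v$ corresponds to the row $h_v$ of $H$ and the column $g_v$ of $G$. For a set $S$ of relays, $H_S$ and $G_S$ consist of these rows and columns. The network is \emph{flat} if the three matrices are constant. It is \emph{frequency-selective} if they are the frequency responses of causal, absolutely summable filters.

We write $\log$ for $\log_2$ and $\varphi(A)\triangleq\log\det(I+AA^\dag)$. For a relay matrix $D$, define
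\begin{equation}
P\triangleq(I+GDD^\dag G^\dag)^{-1/2},\quad Q\triangleq(I+H^\dag D^\dag DH)^{-1/2},\quad M\triangleq P(J+GDH)Q.
\end{equation}
Note that $P$, $Q$, $PGD$ and $DHQ$ are contractions. If $X_R=DY_R$ and $X\sim\mathcal{CN}(0,K)$, the rate and the total transmit power are
\begin{equation}
R(D,K)=\varphi\big(P(J+GDH)K^{1/2}\big),\qquad \mathcal P=\tr K+\tr D(I+HKH^\dag)D^\dag .
\end{equation}
We study two quantities.
\begin{itemize}
\item The \emph{time-invariant capacity} $C_{TI}$ is the supremum of $\frac1{2\pi}\int_0^{2\pi}R(D(\omega),K(\omega))\,d\omega$ under the power constraints, as in \cite{KSL}. Here $D(\omega)$ is a diagonal matrix of stable, strictly causal filters.
\item The \emph{linear relaying capacity} $C_L$ of a flat network is defined as in \cite{EMZ}. Over a block of $T$ uses, relay $v$ applies any strictly lower triangular $T\times T$ matrix $D_v$, and the channel matrices become $H\otimes I_T$, $G\otimes I_T$ and $J\otimes I_T$. Then $C_L$ is the supremum of $R(D,K)/T$ over $T$, $D$ and $K$ under the power constraints.
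\end{itemize}

We use three standard facts. First, if $\mathbf m(A)$ is the vector of all square minors of $A$, including the empty minor $1$, the Cauchy--Binet formula gives
\begin{equation}\label{Eqn:CB}
\varphi(A)=\log\|\mathbf m(A)\|^2 .
\end{equation}
Hence, multiplying a row or a column by $d$ multiplies $2^{\varphi(A)}$ by a factor between $\min\{1,|d|^2\}$ and $\max\{1,|d|^2\}$. Also, $\varphi$ does not increase when $A$ is multiplied on either side by a contraction. Second, a Schur complement gives
\begin{equation}\label{Eqn:Schur}
\varphi\begin{pmatrix}E&B_1\\B_2&0\end{pmatrix}
=\varphi(B_1)+\varphi(B_2)+\varphi\big((I+B_1B_1^\dag)^{-1/2}E(I+B_2^\dag B_2)^{-1/2}\big).
\end{equation}
Third, for a square matrix $A$, columns $a_v$ and rows $b_v$,
\begin{equation}\label{Eqn:Border}
\det\Big(A+\sum_v\zeta_va_vb_v\Big)=\sum_U(-1)^{|U|}\det\begin{pmatrix}A&a_U\\b_U&0\end{pmatrix}\prod_{v\in U}\zeta_v .
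\end{equation}
Only sets $U$ whose size is at most the order of $A$ contribute.

\section{Time-Invariant Capacity to Within a Fixed Number of Bits: AF Relaying Scheme}\label{Sec:TI}
For a set $U$ of active relays, define
\begin{equation}\label{Eqn:Lambda}
W_U\triangleq\begin{pmatrix}J&G_U\\H_U&0\end{pmatrix},\qquad
\Lambda(U)\triangleq\min_{S\subseteq U}\big\{\varphi(W_U)-\varphi(G_S)-\varphi(H_{U\setminus S})\big\},\qquad
\Lambda\triangleq\max_{|U|\leq k}\Lambda(U).
\end{equation}
To see what this means, let $J=0$, give the source antennas and the relays in $U$ independent $\mathcal{CN}(0,1)$ inputs, and silence the other relays. By \cite{ADT}, the capacity of this subnetwork is, up to a fixed gap,
\[
\min_{S\subseteq U}\big\{I(X;Y_S)+I(X_{U\setminus S};Y\,|\,X_S)\big\}.
\]
On the other hand, (\ref{Eqn:Lambda}) can be rewritten as
\begin{equation}\label{Eqn:Info}
\Lambda(U)=\min_{S\subseteq U}\big\{I(X;Y_S\,|\,Y_{U\setminus S})+I(X_{U\setminus S};Y)\big\}.
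\end{equation}
The two expressions agree for one relay. For several relays, moving the conditioning can reduce both terms.

\begin{theorem}\label{Thm:TI}
For every flat network of Section \ref{Sec:Model},
\begin{equation}\label{Eqn:Main}
\Lambda-6k\;\leq\;C_{TI}\;\leq\;\Lambda+6k\log\frac{en}{k}.
\end{equation}
The lower bound is approached with an input that is i.i.d.\ in time and at most $k$ active relays, each applying one gain and one delay. For a frequency-selective network, (\ref{Eqn:Main}) holds with $\Lambda$ replaced by its average over frequency.
\end{theorem}

We first prove the upper bound. We then prove the lower bound for flat and for frequency-selective networks.

\subsection{The upper bound}
The matrix $K'=Q^{-1}KQ^{-1}$ has trace at most $\mathcal P$, and $R(D,K)=\log\det(I+MK'M^\dag)$. Let $\sigma_1,\dots,\sigma_k$ be the singular values of $M$, and let $\kappa_i$ be the diagonal entries of $K'$ along the right singular vectors. Hadamard's inequality gives $R(D,K)\leq\sum_i\log(1+\sigma_i^2\kappa_i)$. Since $1+\sigma^2\kappa\leq(1+\sigma^2)(1+\kappa)$, we get, for every matrix $D$,
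\begin{equation}\label{Eqn:WF}
R(D,K)\leq\varphi(M)+k\log(1+\mathcal P/k).
\end{equation}

\begin{lemma}\label{Lem:UB}
For every diagonal $D=\diag(d_v)$ and every $K\succeq0$,
\[
R(D,K)\leq\Lambda+2k\log(en/k)+4k\log(1+\mathcal P/k).
\]
\end{lemma}
\begin{IEEEproof}
Write $M=PJQ+\sum_vd_v(Pg_v)(h_vQ)$ and $d_U=\prod_{v\in U}d_v$. Applying (\ref{Eqn:Border}) to each minor gives $\mathbf m(M)=\sum_{|U|\leq k}d_U\mathbf m_U$. Up to signs, the entries of $\mathbf m_U$ are distinct minors of
\[
W_U'=\diag(P,I)\,W_U\,\diag(Q,I).
\]
There are at most $(en/k)^k$ sets $U$. By (\ref{Eqn:CB}) and the triangle inequality, one of them has $d_U\neq0$ and
\begin{equation}\label{Eqn:UB1}
\varphi(M)\leq2k\log(en/k)+\log|d_U|^2+\varphi(W_U').
\end{equation}

Switching off the relays outside $U$ increases $P^2$ and $Q^2$, so it does not decrease $\varphi(W_U')$. Apply (\ref{Eqn:Schur}) with $E=W_U$, and put $\delta=\sum_{v\in U}\log(1+|d_v|^2)$. We obtain
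\begin{equation}\label{Eqn:UB2}
\varphi(W_U')+\varphi(G_UD_U)+\varphi(D_UH_U)
\leq\varphi\begin{pmatrix}J&G_U&G_UD_U\\H_U&0&0\\D_UH_U&0&0\end{pmatrix}
\leq\varphi(W_U)+2\delta .
\end{equation}
For the last step, a unitary transformation merges the two proportional columns of relay $v$ into its column in $W_U$, scaled by $\sqrt{1+|d_v|^2}$. The same holds for its two rows.

Next, $\min\{1,x\}\geq x/(1+x)$ implies, for every $S\subseteq U$,
\begin{equation}\label{Eqn:UB3}
\varphi(G_UD_U)+\varphi(D_UH_U)\geq\varphi(G_S)+\varphi(H_{U\setminus S})+\log|d_U|^2-\delta .
\end{equation}
From (\ref{Eqn:UB2}) and (\ref{Eqn:UB3}), $\log|d_U|^2+\varphi(W'_U)\leq\Lambda(U)+3\delta$. Since $|U|\leq k$ and $\sum_v|d_v|^2\leq\mathcal P$, we have $\delta\leq k\log(1+\mathcal P/k)$. The lemma follows from (\ref{Eqn:WF}) and (\ref{Eqn:UB1}).
\end{IEEEproof}

We apply Lemma \ref{Lem:UB} at each frequency. The average of $\mathcal P$ is at most $n$, and $1+n/k\leq en/k$. Jensen's inequality then gives the upper bound in (\ref{Eqn:Main}) for both kinds of networks.

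\subsection{The lower bound: the case of flat networks}
Fix a set $U$ attaining $\Lambda$, and let $u=|U|$. We silence the other relays and write $G$ and $H$ for $G_U$ and $H_U$. Let $w=\max_{S\subseteq U}\{\varphi(G_S)+\varphi(H_{U\setminus S})\}$, so that $\Lambda=\varphi(W_U)-w$. We need one choice of gains that makes (\ref{Eqn:UB3}) nearly tight. We find it by Gurvits's method for stable polynomials \cite{Gurvits}; see also \cite{AO}.

\begin{lemma}\label{Lem:Gains}
There are gains $0<d_v\leq1/\sqrt2$, $v\in U$, such that $\varphi(GD)+\varphi(DH)-\log d_U^2\leq w+3u$.
\end{lemma}
\begin{IEEEproof}
Let $A=I+G^\dag G$, $B=I+HH^\dag$ and
\[
f_u(x)=\det\big(I+\diag(x)A\big)\det\big(I+\diag(x)B\big).
\]
This polynomial has degree two in each variable and positive coefficients. It is stable, i.e., nonzero when all $x_v$ have positive imaginary parts, because $A^{-1}+\diag(x)$ and $B^{-1}+\diag(x)$ are then invertible.

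Let $f_{i-1}$ be the coefficient of $x_i$ in $f_i$. By the Gauss--Lucas and Hurwitz theorems, each $f_i$ is stable. Hence, for positive $x_1,\dots,x_{i-1}$, the quadratic $f_i=c_0+c_1x_i+c_2x_i^2$ has real roots, and
\[
\min_{x_i>0}f_i/x_i=c_1+2\sqrt{c_0c_2}\leq2c_1=2f_{i-1}.
\]
Choosing $x_1,\dots,x_u$ in turn, we get
\[
\frac{f_u(x)}{\prod_vx_v}\leq2^uf_0=2^u\sum_{S\subseteq U}2^{\varphi(G_S)+\varphi(H_{U\setminus S})}\leq2^{w+2u}.
\]
Set $d_v^2=x_v/(2+2x_v)$. Factoring $I+\diag(x)$ out of both determinants gives $f_u(x)\geq2^{\varphi(GD)+\varphi(DH)}\prod_v(1+x_v)^2$. Since $(1+x_v)^2/x_v\geq1/(2d_v^2)$, the lemma follows.
\end{IEEEproof}

Now let $D=\diag(d_v\zeta_v)$ with phases $|\zeta_v|=1$, and let $K=Q^2/2$. This covariance does not depend on the phases. The power constraints hold because $K\preceq I$ and $D(I+HKH^\dag)D^\dag\preceq I$. Moreover, $R(D,K)=\varphi(M/\sqrt2)\geq\varphi(M)-k$. Define
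\[
A_0=\begin{pmatrix}J+GDH&GD\\DH&0\end{pmatrix},\qquad
A_1=\begin{pmatrix}J&0\\0&0\end{pmatrix}+\begin{pmatrix}G\\I\end{pmatrix}D\begin{pmatrix}H&I\end{pmatrix}.
\]
By (\ref{Eqn:Schur}), $\varphi(M)=\varphi(A_0)-\varphi(GD)-\varphi(DH)$. The difference $\Delta=A_1-A_0=\diag(0,D)$ is a contraction of rank $u$, and
\[
\begin{pmatrix}I&A_1\end{pmatrix}=\begin{pmatrix}I&A_0\end{pmatrix}\begin{pmatrix}I&\Delta\\0&I\end{pmatrix}.
\]
The last factor has at most $u$ singular values above one, each at most two. Comparing the volumes spanned by the rows gives $\varphi(A_1)\leq\varphi(A_0)+2u$.

The vector $\mathbf m(A_1)$ is affine in each $\zeta_v$. By (\ref{Eqn:Border}), its coefficient of $\prod_v\zeta_v$ consists, up to signs and the factor $d_U$, of the minors of
\[
\begin{pmatrix}J&0&G\\0&0&I\\H&I&0\end{pmatrix}
\]
that contain the whole last block row and block column. Selecting a middle row deletes the corresponding column of $G$. Selecting a middle column deletes the corresponding row of $H$. Thus every minor of $W_U$ occurs exactly once, and the coefficient has squared norm $d_U^2\,2^{\varphi(W_U)}$.

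This coefficient is the value at the origin of the polynomial vector obtained by replacing each $\zeta_v$ by $1/\zeta_v$ and multiplying by $\prod_v\zeta_v$. The logarithm of the norm of a polynomial vector is subharmonic in each variable. For independent uniform phases, the mean value inequality therefore gives $\mathbb E[\varphi(A_1)]\geq\log d_U^2+\varphi(W_U)$. With Lemma \ref{Lem:Gains}, we get
\begin{equation}\label{Eqn:Avg}
\mathbb E[R(D,K)]\geq\varphi(W_U)-w-5u-k\geq\Lambda-6k.
\end{equation}

In \cite{CCL}, the delay of the relay creates an ISI channel whose rate is an average over one phase. We use different delays to average over all the phases. Let relay $v\in\{1,\dots,N\}$ delay its signal by $m^v$ symbols, so that $\zeta_v=e^{-j\omega m^v}$. A nonzero integer polynomial does not vanish at large $m$. By Weyl's criterion, the law of $(\omega,m\omega,\dots,m^N\omega)$ modulo $2\pi$, for uniform $\omega$, therefore tends to the uniform law on the torus as $m\to\infty$. Since $R$ is continuous, the rate tends to the left side of (\ref{Eqn:Avg}).

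\subsection{The lower bound: the case of frequency-selective networks}
For $d\in[0,1/\sqrt2]^N$, let $\Psi(\omega,d)$ be the phase average of $R(D,Q^2/2)$ at frequency $\omega$. Both $\Psi$ and $\Lambda(\omega)$ are continuous. By (\ref{Eqn:Avg}), for every $\epsilon>0$ there is a step function $d(\omega)$ with $\Psi(\omega,d(\omega))\geq\Lambda(\omega)-6k-\epsilon$.

The Fej\'er means of $d$ are trigonometric polynomials with values in the same cube, and they converge to $d$ almost everywhere. We replace $d$ by one of them, at a further loss of $\epsilon$ in the average. For large $m$, the filters $d_v(\omega)e^{-j\omega m^v}$ are strictly causal and have finite length. With $K(\omega)=Q(\omega)^2/2$, the power constraints hold at every frequency. By the same equidistribution, the rate tends to the average of $\Psi(\omega,d(\omega))$. This completes the proof of Theorem \ref{Thm:TI}.

We close this section with two examples. For the three-node channel, let $a=|J|^2$, $b=|G|^2$ and $c=|H|^2$. Then
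\[
\Lambda=\max\Big\{\log(1+a),\ \log\frac{1+a+b+c+bc}{1+\max\{b,c\}}\Big\}\geq\log\big(1+\max\{a,\min\{b,c\}\}\big).
\]
This is within a constant of the cut-set bound, as found with a better constant in \cite{CCL}.

For the second example, let $J=0$, $N=n_s=n_d=k$, $H=V\diag(\sigma_i)$ and $G=\diag(\tau_i)V'$. Here $V$ and $V'$ are fixed unitary matrices without vanishing minors, and the singular values are in decreasing order. Put $s_i=\log(1+\sigma_i^2)$ and $t_i=\log(1+\tau_i^2)$. By (\ref{Eqn:CB}), $\varphi(H_S)=\sum_{i\leq|S|}s_i+O(1)$, and similarly for $G_S$. Hence,
\[
C_{TI}=\max_{u\leq k}\big\{\text{sum of the $u$ smallest among }s_1,\dots,s_u,t_1,\dots,t_u\big\}+O(1),
\]
where the error depends only on $V$ and $V'$. If $s_i=t_i=x/i$, then $C_{TI}\leq2x+O(1)$, while the capacity is $x\sum_{i\leq k}1/i+O(1)$. Thus separate AF relays can lose most of the capacity even when the two hops have the same singular values.

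\section{Linear Relaying Capacity to Within a Logarithmic Factor: Time-Varying Relays}\label{Sec:TV}
A time-varying relay can keep any subspace of a block, and different relays can keep different subspaces. The next theorem shows how much this freedom is worth.

\begin{theorem}\label{Thm:TV}
For every flat network of Section \ref{Sec:Model},
\begin{equation}\label{Eqn:TV}
C_L\leq(2+32\ln k)\Lambda+2k\log(17n).
\end{equation}
Conversely, for every integer $L\geq1$ there is a family of flat networks with $k=2^{L+1}-2$ along which $C_{TI}\to\infty$ and $\liminf C_L/C_{TI}\geq L/10$.
\end{theorem}

\subsection{The upper bound}
We first show that either some cut has few large singular values or $\Lambda$ is large.

\begin{lemma}\label{Lem:Cut}
Let $s>0$ and $t=16N2^s$. There is a set $B$ of relays such that the total number $q$ of singular values of $H_B$ and $G_{B^c}$ exceeding $\sqrt t$ satisfies $q\leq32\Lambda/s$. If $s>\Lambda$, then $q=0$.
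\end{lemma}
\begin{IEEEproof}
Relays with $h_v=0$ can be put in $B$, and other relays with $g_v=0$ in $B^c$, so we ignore them. For real $z_v$, let $x_v=\min\{1,e^{z_v}\}$, $y_v=\min\{1,e^{-z_v}\}$ and
\[
a_v=\sqrt{x_v}\,\big(tI+H^\dag\diag(x)H\big)^{-1/2}h_v^\dag,\qquad
b_v=\sqrt{y_v}\,\big(tI+G\diag(y)G^\dag\big)^{-1/2}g_v .
\]
As $z_v\to-\infty$, we have $\|a_v\|\to0$ and $\|b_v\|^2\geq\|g_v\|^2/(t+\|G\|^2)$, uniformly in the other variables. The roles are reversed as $z_v\to\infty$. The Poincar\'e--Miranda theorem, applied on a large cube, gives a point $z$ with $\|a_v\|^2=\|b_v\|^2\triangleq\ell_v$ for all $v$.

Let $m=\sum_v\ell_v$ and $B=\{v:x_v=1\}$. Since $\sum_va_va_v^\dag\preceq I$ and $\sum_vb_vb_v^\dag\preceq I$, we have $m\leq k$. Also, $m$ is the sum of $\xi/(t+\xi)$ over the eigenvalues $\xi$ of $H^\dag\diag(x)H\succeq H_B^\dag H_B$. Hence $H_B$ has at most $2m$ singular values above $\sqrt t$. The same holds for $G_{B^c}$, since $y_v=1$ outside $B$. Thus $q\leq4m$. We may assume $q\geq1$, and then $m\geq1/2$.

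Call a relay heavy if $\ell_v\geq1/(4N)$. The heavy relays have $\sum\ell_v\geq m/2$. We select a set $U$ of $u=\lceil m/8\rceil\leq k$ of them, one at a time. Suppose $i<m/8$ have been selected, and let $\Pi$ and $\Pi'$ project onto the spans of their vectors $a_v$ and $b_v$. Then
\[
\sum_v\big(\|\Pi a_v\|^2+\|\Pi'b_v\|^2\big)\leq2i<m/4.
\]
So some heavy relay has $\|\Pi a_v\|^2+\|\Pi'b_v\|^2<\ell_v/2$, and we select it.

The Gram matrix $\Gamma$ of $(a_v)_{v\in U}$ then has $\det\Gamma\geq2^{-u}\prod_{v\in U}\ell_v$. Moreover,
\[
I+H_UH_U^\dag\succeq t\,\diag(x_v^{-1/2})\,\Gamma\,\diag(x_v^{-1/2}).
\]
Since $x_v\leq1$, monotonicity of Schur complements and Hadamard's inequality give, for all $S\subseteq U$,
\[
\varphi(H_U)-\varphi(H_{U\setminus S})\geq\sum_{v\in S}\log(t\ell_v)-u .
\]
In the same way, $\varphi(G_U)-\varphi(G_S)\geq\sum_{v\in U\setminus S}\log(t\ell_v)-u$. Finally, (\ref{Eqn:CB}) gives $\varphi(W_U)\geq\varphi(G_U)+\varphi(H_U)$. Hence $\Lambda\geq u\log(t/(16N))=us$. Since $u\geq\max\{1,q/32\}$, both claims follow.
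\end{IEEEproof}

Now take any scheme of block length $T$, and let all matrices refer to the block. Write $M=PJQ+M'$. For the set $B$ of Lemma \ref{Lem:Cut},
\[
M'=(PG_BD_B)\,H_B\,Q+P\,G_{B^c}\,(D_{B^c}H_{B^c}Q).
\]
The factors around $H_B$ and $G_{B^c}$ are contractions. By Weyl's inequality, $M'$ has at most $qT$ squared singular values above $4t=64N2^s$. Its rank is at most $kT$. Integrating over $s$, we get
\[
\frac{\varphi(M')}{T}\leq k\log(1+64N)+\int_0^\Lambda\min\Big\{k,\frac{32\Lambda}{s}\Big\}\,ds
\leq k\log(65N)+(1+32\ln k)\Lambda .
\]
Next, $MM^\dag/2\preceq(PJQ)(PJQ)^\dag+M'M'^\dag$ gives $\varphi(M)\leq kT+\varphi(PJQ)+\varphi(M')$. Also $\varphi(PJQ)\leq T\Lambda(\emptyset)\leq T\Lambda$. By (\ref{Eqn:WF}), the rate per use is at most $\varphi(M)/T+k\log(1+n/k)$. This proves (\ref{Eqn:TV}), because $130N(1+n/k)\leq(17n)^2$.

\subsection{A network with a logarithmic gain}
There are $L$ levels of relays, and level $i$ has $2^i$ relays. We number the relays $1,\dots,N$ level by level and write $l(v)$ for the level of $v$. Levels $1,\dots,i$ contain $N_i=2^{i+1}-2$ relays. Let
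\[
\alpha_i=2^{L-i},\qquad\beta_{i,j}=2^{L+j-i}.
\]
The source has two antennas for each $v$, with inputs $X_v$ and $X'_v$. We take $J=0$, $G=\diag(\rho^{\alpha_{l(v)}})$ and
\begin{equation}
Y_v=\rho^{\alpha_{l(v)}}X_v+\sum_{w:\,l(w)<l(v)}\rho^{\beta_{l(w),l(v)}}\,v^{2w}\big(X_w+vX'_w\big)+Z_v .
\end{equation}
Thus $k=N=2^{L+1}-2$. We let $\rho\to\infty$.

We first describe a scheme of period two. It aligns interference by switching antennas, an idea used at the receivers in \cite{GWJ}. The source sends independent symbols on the antennas $X_v$ in the first slot and repeats them on the antennas $X'_v$ in the second. The whole sum over $w$ then cancels in $Y_v[1]-Y_v[2]/v$. Relay $v$ scales this difference to unit power and forwards it in the next slot. Hence,
\[
C_L\geq\tfrac12\sum_i2^i\alpha_i\log\rho^2-O(1)=L2^{L-1}\log\rho^2-O(1).
\]

We next bound $\Lambda(U)$ for any $U$, using (\ref{Eqn:Info}). Let $i<L$ be the largest index such that some level $j>i$ contains at least $2N_i$ relays of $U$. The index $i=0$ always qualifies. Let $S$ consist of the relays of $U$ in levels at most $i$.

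At level $j$, the $2N_i$ inputs of levels $l\leq i$, scaled by $\rho^{\beta_{l,j}}$, pass through a Vandermonde matrix of full column rank. All other terms have standard deviation $O(\rho^{\beta_{i+1,j}})$. From $Y_{U\setminus S}$ we can therefore estimate the inputs of level $l\leq i$ with an error of standard deviation
\[
O(\rho^{\beta_{i+1,j}-\beta_{l,j}})=O(\rho^{-\beta_{l,i}}).
\]
Their gains to the relays in $S$ are $O(\rho^{\beta_{l,i}})$, and those relays hear no other inputs. So $I(X;Y_S\,|\,Y_{U\setminus S})=O(1)$.

By the choice of $i$, each level beyond $i+1$ contains fewer than $2N_{i+1}<2^{i+3}$ relays of $U$. Therefore,
\[
\Lambda(U)\leq\Big(2^{i+1}\alpha_{i+1}+2^{i+3}\sum_{l\geq i+2}\alpha_l\Big)\log\rho^2+O(1)\leq5\cdot2^L\log\rho^2+O(1).
\]
By Theorem \ref{Thm:TI}, the same bound holds for $C_{TI}$. Using relay $1$ alone shows that $C_{TI}\to\infty$. This completes the proof of Theorem \ref{Thm:TV}.

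\section{Exact High-SNR Slope for a Family of Networks: Relaying Along Plane Curves}\label{Sec:Curves}
Let $r\geq1$, and fix nonzero vectors $p_0,p_1,\dots,p_r\in\mathbb C^m$. The source sends $X\in\mathbb C^m$ and scalars $X'_1,\dots,X'_r$. There are $r+1$ relays, which receive
\begin{equation}\label{Eqn:Points}
Y_0=\rho^{r}p_0^{\mathsf T}X+Z_0,\qquad Y_w=\rho^{r+1}p_w^{\mathsf T}X+\rho X'_w+Z_w,\quad1\leq w\leq r .
\end{equation}
We take $J=0$, $G=\diag(\rho^r,\rho,\dots,\rho)$ and $\rho\geq2$. The \emph{slope} of a rate is the limit of its ratio to $\log\rho^2$ as $\rho\to\infty$. Relay $0$ can carry a stream of slope $r$. This stream overloads relay $w$, except in the dimensions that it avoids there.

For $m=3$, we regard the $p_w$ as points of the projective plane and define
\begin{equation}
\lambda\triangleq\sup_{\mathcal C}\frac{\sum_{w=1}^r\mult_{p_w}\mathcal C}{\deg\mathcal C},
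\end{equation}
where $\mathcal C$ ranges over plane algebraic curves. The number $1/\lambda$ is the multipoint Seshadri constant of $p_1,\dots,p_r$.

\begin{theorem}\label{Thm:Curves}
Let $m=3$, and let $p_1,\dots,p_r$ be distinct points. For every $p_0$ outside a countable union of curves, the slope of $C_L$ for the network (\ref{Eqn:Points}) is $r+\lambda$. The slope of $C_{TI}$ is $r$ plus the largest number of collinear points among $p_1,\dots,p_r$.
\end{theorem}

We first treat time-invariant relays, and then the two directions for time-varying relays.

\subsection{The case of time-invariant relays}
Here $m$ is arbitrary. Let $u^*$ be the largest number of equations $p_w^{\mathsf T}\xi=0$, $1\leq w\leq r$, satisfied by a unit vector $\xi$ with $p_0^{\mathsf T}\xi\neq0$. We claim that
\begin{equation}\label{Eqn:PointsTI}
C_{TI}=(r+u^*)\log\rho^2+O(1).
\end{equation}
For the lower bound, the source sends $X$ along $\xi$. Relay $0$ and the $u^*$ relays that do not hear $X$ amplify and forward.

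For the upper bound, let $U$ contain $u$ relays other than $0$, and use (\ref{Eqn:Info}). If $0\notin U$, the choice $S=\emptyset$ gives slope at most $r$. If $0\in U$ and $p_0$ is not in the span of the $u$ vectors $p_w$, then $u\leq u^*$, and $S=\emptyset$ gives slope at most $r+u^*$. Otherwise $p_0=\sum_wc_wp_w$, and $Y_0-\rho^{-1}\sum_wc_wY_w$ has variance at most $1+2\|c\|^2$. The choice $S=\{0\}$ then gives slope at most $u\leq r$. Theorem \ref{Thm:TI} now yields (\ref{Eqn:PointsTI}), and hence the last statement of Theorem \ref{Thm:Curves}.

\begin{corollary}
For flat networks with integer gains written in binary, it is NP-hard to approximate $C_{TI}$ to within any fixed polynomial in the number of antennas.
\end{corollary}
\begin{IEEEproof}
For $p_0=(1,0,\dots,0)^{\mathsf T}$ and integer $p_w$, the number $u^*$ is the size of a largest feasible subsystem of an arbitrary integer system of linear equations. Computing it is NP-hard \cite{AK}. By Cramer's rule, we can choose $c$ and $\xi$ above so that the error in (\ref{Eqn:PointsTI}) is polynomial in the length of the system. An integer $\rho$ of polynomial length therefore lets us read $u^*$ from the approximation.
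\end{IEEEproof}

\subsection{The case of time-varying relays: achievability}
Degrees and multiplicities add over components, so $\lambda$ is approached by a sequence of irreducible curves. We exclude their points as choices of $p_0$. Let $\mathcal C$ be one of these curves, with degree $T$ and multiplicities $m_w$.

We need a determinantal representation of $\mathcal C$. Let $\nu:\tilde{\mathcal C}\to\mathcal C$ be the normalization, of genus $g$. A general line bundle $\mathcal L$ of degree $g-1$ on $\tilde{\mathcal C}$ has $H^0=H^1=0$. Thus $\mathcal F=\nu_*\mathcal L$ is a Cohen--Macaulay sheaf of dimension one and degree $T$ on the plane, with no cohomology. By \cite[Prop.~1.11]{Beauville}, such a sheaf has a resolution
\[
0\to\mathcal O(-2)^T\xrightarrow{\ A\ }\mathcal O(-1)^T\to\mathcal F\to0,
\]
where $A(z)=z_1A_1+z_2A_2+z_3A_3$. The corank of $A(p)$ is the dimension of the fiber of $\mathcal F$ at $p$. This is the length of $\nu^{-1}(p)$, which is the sum of the multiplicities of the branches at $p$. Hence $A(p_0)$ is invertible and $A(p_w)$ has corank $m_w$.

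In each block of $T$ uses, the source draws $\mathbf s\sim\mathcal{CN}(0,\epsilon I_T)$ for a small fixed $\epsilon$, and antenna $i\in\{1,2,3\}$ sends $A_i\mathbf s$. The inputs $X'_w$ are white. Relay $0$ receives $\rho^rA(p_0)\mathbf s$ in noise. Relay $w$ projects its block onto the orthogonal complement of the range of $A(p_w)$, which removes $\mathbf s$ and leaves $m_w$ dimensions of $X'_w$. Every relay scales its result to unit power and forwards it during the next block. The slope is $r+\sum_wm_w/T$, which can be made arbitrarily close to $r+\lambda$.

\subsection{The case of time-varying relays: converse}
The block length may grow with $\rho$, and the interference need only be cancelled approximately. We show that every sequence of schemes nevertheless produces curves. Rescaling the vectors $p_w$ changes only the constants below, so we write the proof for unit vectors.

Take any scheme of block length $T$ and rate $R$ per use. The singular value decomposition of each $D_v$ turns the block into a network with $T(r+1)$ single-antenna relays and a diagonal relay matrix. We apply Lemma \ref{Lem:UB} to this network. Its parameters are $kT$ and $nT$, so the error is $O(T)$, uniformly in $\rho$.

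For $w\geq1$, let $\Pi_w$ project onto the receive directions of relay $w$ that belong to the maximizing set $U$, and let $\mu_wT$ be its rank. In (\ref{Eqn:Info}), let $S$ consist of the selected directions of relay $0$. For white inputs, define
\[
\Sigma=\Cov\big(X\,|\,\Pi_1Y_1,\dots,\Pi_rY_r\big)\preceq I_{3T},\qquad B(z)=(z^{\mathsf T}\otimes I_T)\Sigma^{1/2}.
\]
Replacing the selected directions of relay $0$ by its whole block can only increase the conditional mutual information. Hence,
\begin{equation}\label{Eqn:Conv1}
R\leq\sum_w\mu_w\log\rho^2+\frac1T\varphi\big(\rho^rB(p_0)\big)+O(1).
\end{equation}
Since $\rho^{-r-1}\Pi_wY_w$ estimates $\Pi_w(p_w^{\mathsf T}\otimes I_T)X$ with error covariance at most $2\rho^{-2r}I$, we also have $\|\Pi_wB(p_w)\|\leq\sqrt2\rho^{-r}$.

Choose a $3T\times T$ isometry $V$ with $B(p_0)V=(B(p_0)B(p_0)^\dag)^{1/2}$, and put
\[
A(z)=B(z)V+\rho^{-r}(p_0^\dag z)I_T,\qquad f(z)=\det A(z).
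\]
Then $f$ is homogeneous of degree $T$, and $\|A(z)\|\leq2\|z\|$. If $\sigma_i$ are the singular values of $B(p_0)$, then $f(p_0)=\prod_i(\sigma_i+\rho^{-r})$. Define $\gamma$ by $\max_{\|z\|=1}|f(z)|=\rho^{-\gamma T}$, so that $-1\leq\gamma\leq r$. Since $1+\rho^{2r}\sigma^2\leq\rho^{2r}(\sigma+\rho^{-r})^2$, (\ref{Eqn:Conv1}) gives
\begin{equation}\label{Eqn:Conv2}
R\leq\Big(r+\sum_{w=1}^r(\mu_w-\gamma/r)\Big)\log\rho^2+O(1).
\end{equation}

For $\|z-p_w\|\leq\rho^{-r}$, we have $\|\Pi_wA(z)\|\leq5\rho^{-r}$ and $\|A(z)\|\leq4$. Hadamard's inequality gives $|f(z)|\leq5^T\rho^{-r\mu_wT}$ there. Consider the plurisubharmonic function
\[
\psi(z)=T^{-1}\ln|f(z)|+\gamma\ln\rho .
\]
It satisfies $\psi(cz)=\psi(z)+\ln|c|$, and its maximum on the unit ball is zero. Its maximum on the ball of radius $\delta$ about $p_w$ is convex in $\ln\delta$. Interpolating between the radii $\rho^{-r}$ and $1$, we get
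\begin{equation}\label{Eqn:Pole}
\psi(z)\leq(\mu_w-\gamma/r)\ln\delta+\ln5\qquad\text{for }\|z-p_w\|\leq\delta,\quad\rho^{-r}\leq\delta\leq1.
\end{equation}

Now take any sequence of schemes with $\rho\to\infty$. Along a subsequence, $\mu_w-\gamma/r$ converges for every $w$. Let $\theta_w$ be the positive part of its limit. A sequence of plurisubharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function \cite{Hormander}. The normalization of $\psi$ excludes the first alternative. The limit $\psi_\infty$ has the same homogeneity and satisfies $\psi_\infty(z)\leq\ln\|z\|$. By (\ref{Eqn:Pole}),
\[
\psi_\infty(z)\leq\theta_w\ln\|z-p_w\|+\ln5\qquad\text{near }p_w .
\]

Restrict $\psi_\infty$ to an affine chart $\mathbb C^2$ of the projective plane that contains all the points $p_w$. By homogeneity, the restriction is not identically $-\infty$ and obeys the same bounds up to constants. The H\"ormander--Bombieri--Skoda theorem \cite{Skoda} states that for every plurisubharmonic $\phi\not\equiv-\infty$ on $\mathbb C^2$, there is a nonzero entire function $F$ with
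\[
\int_{\mathbb C^2}|F|^2e^{-2\phi}(1+\|z\|^2)^{-3}<\infty .
\]
Apply it to $\phi=q\psi_\infty$ for a positive integer $q$. Integrability at infinity forces $F$ to be a polynomial of degree at most $q$. Integrability at $p_w$ forces it to vanish there to order greater than $q\theta_w-2$. By the definition of $\lambda$, $\sum_w(q\theta_w-2)\leq\lambda q$. Letting $q\to\infty$ gives $\sum_w\theta_w\leq\lambda$. By (\ref{Eqn:Conv2}), the slope of $C_L$ is at most $r+\lambda$. This completes the proof of Theorem \ref{Thm:Curves}.

Finally, let the points be very general, i.e., outside a countable union of proper algebraic subsets. A curve of degree $d$ has about $d^2/2$ coefficients, and multiplicity $\mu$ at a point imposes about $\mu^2/2$ linear conditions. Hence $\lambda\geq\sqrt r$. Nagata conjectured that, for $r\geq10$, every curve satisfies $\sum_w\mult_{p_w}\mathcal C<\sqrt r\deg\mathcal C$, and he proved this when $r$ is a square \cite{Nagata}. When $r$ is not a square, $\sqrt r$ is irrational, so the conjecture says exactly that $\lambda=\sqrt r$.

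\begin{corollary}
Let $m=3$ and $r\geq10$. Nagata's conjecture for $r$ points holds if and only if the slope of $C_L$ for the network (\ref{Eqn:Points}) is $r+\sqrt r$ for very general $p_1,\dots,p_r$, with $p_0$ as in Theorem \ref{Thm:Curves}. In particular, this is the slope when $r\geq16$ is a square, while the slope of $C_{TI}$ is $r+2$.
\end{corollary}

\end{document}
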